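# RIGIDITY OF CONTINUOUS EXPLICITLY QUASICONVEX VECTOR FUNCTIONS WITH AN OPEN SET OF PARETO OPTIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explicitly quasiconvex real-valued function is constant near any interior local maximizer. We determine what replaces constancy when finitely many continuous explicitly quasiconvex criteria, defined on an open convex subset of a locally convex space, have an open set of Pareto local maximizers (equivalently, of Pareto minimizers). Locally in that set, and outside a closed nowhere dense set, the nonconstant criteria split into groups. A group of $k$ criteria depends either on one quasilinear function or on at most $k-1$ linear fractional functions with a common denominator. No differentiability is assumed. We also give a version for general pointed ordering cones in $\mathbb R^m$, and applications to analytic and linear fractional problems.

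*2020 Mathematics Subject Classification.* 90C29; 26B25; 90C32.

*Key words and phrases.* Multiobjective optimization; Explicit quasiconvexity; Complete efficiency; Linear fractional map; Rigidity.

## 1. Introduction

Quasiconvexity and its variants are the usual substitutes for convexity in multicriteria optimization, fractional programming and mathematical economics (see, e.g., the books by Avriel *et al.* [2], Jahn [12] and Luc [14]).

If an explicitly quasiconvex real-valued function has a local maximizer $x^0$ in the interior of its domain, then two things happen (see Bagdasar and Popovici [3]):

• $x^0$ is a global minimizer;

• the function is constant near $x^0$, so that it has an open set of local maximizers.

Bagdasar and Popovici [4, 5] carried the first property over to vector functions, and illustrated it with linear fractional criteria. They also observed that local constancy holds for ideal maximizers but fails for strong (Pareto) and weak ones [4, Remark 4.7, Example 4.13, Remark 4.18]. This raises the question of which structure takes the place of constancy.

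We answer this question for continuous criteria with an open set of strong local maximizers. By [4], this amounts to describing the problems whose Pareto set has an interior point. We prove that, locally in this interior and outside a closed nowhere dense set, such a function $f=(f_1,\dots,f_m)$ has, after reordering its components, the form
$$f=(\text{constants},\ g_1\circ\pi_1,\ \dots,\ g_s\circ\pi_s).$$
Each $\pi_j$ has fewer components than $g_j$. It is either a single explicitly quasilinear function or a linear fractional map with a common denominator. Each $g_j$ takes incomparable values at distinct points, and with this condition the form is also sufficient. Thus linear fractional functions, which serve as an illustration in [4], are forced by hypotheses that involve neither algebra nor smoothness. The restriction is severe when there are at least as many variables as criteria, since the reduced problem has at most $m-1$ variables.

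Problems in which every feasible point is efficient were studied under the name of complete efficiency by Benveniste [7] and Benson [6], who gave tests for this property. For linear criteria on an open set, it means that a strictly positive combination of them is constant. In the smooth theory initiated by Smale [16], nondegeneracy conditions lead to Pareto sets of dimension at most $m-1$ (see Lovison and Pecci [13], and Gebken *et al.* [10]). With at least $m$ variables, those conditions exclude the situation studied here. We know of no earlier classification of it for nonlinear criteria.

Two ideas are borrowed. The use of minimal subfamilies of criteria comes from the work on Pareto reducibility (Ward [18], Popovici [15]). The principle that a smooth family of affine subspaces with scalar transversal derivative is conical is classical in differential geometry (Akivis and Goldberg [1], Dajczer and Tojeiro [8]). Our main task is to obtain both this condition and the regularity needed to use it from efficiency alone.

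Section 2 fixes the notation and collects three auxiliary lemmas. In Section 3 we study supporting affine functions and show that, inside the interior of the Pareto set, the level sets of $f$ are affine.

The main results are in Section 4. Theorem 4.1 treats indecomposable families of criteria and has no exceptional set. Theorem 4.3 is the general classification. Corollary 4.4 and Theorem 4.5 deal with weak optimality and with general ordering cones. Four examples show why the restrictions are needed.

Section 5 concerns open convex domains in $\mathbb R^n$. For analytic explicitly quasiconvex criteria, a weakly efficient set of positive measure already forces a global reduction of some subfamily (Theorem 5.1). For linear fractional criteria, the weakly efficient set has dimension at least $n/2$ at each of its points (Theorem 5.2). Section 6 indicates what remains open.

## 2. Preliminaries

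**2.1. Affine functions and convexity.** Throughout, $X$ is a real Hausdorff locally convex space and $D\subseteq X$ is nonempty, open and convex. We write $\mathcal A$ for the space of continuous affine functions on $X$, and $\vec h$ for the linear part of $h\in\mathcal A$. Finite-dimensional subspaces of $X$ are given a Euclidean norm $|\cdot|$.

We use the following standard facts.

• If finitely many elements of $\mathcal A$ have a common zero, then the codimension of their common zero set is the dimension of their span. This span consists of all affine functions vanishing on that set.

• (Hahn–Banach) An affine subspace that misses a nonempty open convex set lies in a closed hyperplane that misses it.

• (Gordan, Stiemke; see [17]) A subspace $Q\subseteq\mathbb R^m$ contains no strictly positive vector if and only if $Q^\perp$ contains a nonzero nonnegative vector. The same holds with $Q$ and $Q^\perp$ interchanged.

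• (Invariance of domain) A continuous injection from a nonempty open subset of $\mathbb R^k$ into $\mathbb R^l$ exists only if $k\le l$, and it is open if $k=l$.

A *relation* among vectors $h_1,\dots,h_k$ is a vector $\lambda\in\mathbb R^k$ with $\sum\lambda_ih_i=0$. The family is a *positive circuit* if its relations are exactly the multiples of one strictly positive vector. It is *indecomposable* if it cannot be divided into two nonempty subfamilies whose spans meet only in $0$. A positive circuit has rank $k-1$. It is indecomposable, since a division would split its relation into two.

**Lemma 2.1.** *If a finite family has a nonzero nonnegative relation and no proper subfamily has one, then it is a positive circuit.*

*Proof.* The given relation $\lambda$ is strictly positive. If another relation $\mu$ were not proportional to it, then for a suitable real $t$ the nonzero relation $\lambda-t\mu$ would be nonnegative with a zero coordinate. □

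**Lemma 2.2.** *Let $W\subseteq\mathcal A$ be a finite-dimensional subspace whose elements have no common zero in a nonempty open convex set $V$. Then some $b\in W$ is positive on $V$.*

*Proof.* If $W$ has no common zero in $X$, then $1\in W$ by linear algebra. Otherwise its common zero set lies in a closed hyperplane $\{b=0\}$ that misses $V$. Then $b\in W$, and $b$ or $-b$ is positive on $V$. □

**Lemma 2.3.** *Let $B\subseteq\mathbb R^r$, $r\ge2$, be an open ball centered at $0$. Let $p:B\to\mathbb R^r$ be Lipschitz, with $p(0)=0$. If the derivative of $p$ is a multiple of the identity wherever it exists, then $p(y)=cy$ for a constant $c$.*

*Proof.* By Rademacher's theorem (see [9]), the derivative exists almost everywhere and agrees with the distributional derivative. Write it as $\mu\,\mathrm{Id}$. Given $j$, choose $i\ne j$. In the sense of distributions, $\partial_j\mu=\partial_j\partial_ip_i=\partial_i\partial_jp_i=0$. Hence $\mu$ is constant. □

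**2.2. Multiobjective optimization.** For $u,v\in\mathbb R^m$, the inequalities $u\le v$ and $u<v$ are componentwise, and $u\lneq v$ means $u\le v$ and $u\ne v$. Following [4], the sets of *strong* and *weak minimizers* of $f:D\to\mathbb R^m$ are
$$\mathrm{Min}(D|f)=\{x\in D\mid\nexists\,y\in D:f(y)\lneq f(x)\},$$
$$\mathrm{WMin}(D|f)=\{x\in D\mid\nexists\,y\in D:f(y)<f(x)\}.$$
A point $x$ is a *strong* (resp. *weak*) *local maximizer* if no $y$ in some neighborhood of $x$ satisfies $f(x)\lneq f(y)$ (resp. $f(x)<f(y)$). For a nonempty $I\subseteq\{1,\dots,m\}$ we put $f_I=(f_i)_{i\in I}$. If $f$ is continuous, then each $\mathrm{WMin}(D|f_I)$ is closed in $D$.

A vector function $g$ is called *totally conflicting* if $g(u)\le g(v)$ implies $u=v$.

## 3. Generalized convexity

**3.1. Real-valued functions.** A real function $\varphi$ on a convex set is *explicitly quasiconvex* if $\varphi(x)\le\max\{\varphi(x'),\varphi(x'')\}$ for all $x\in\,]x',x''[$, with strict inequality when $\varphi(x')\ne\varphi(x'')$. It is *explicitly quasilinear* if $\varphi$ and $-\varphi$ both have this property. Equivalently, $\varphi$ is constant or strictly monotone on each segment.

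In this subsection $\varphi:D\to\mathbb R$ is continuous and explicitly quasiconvex. If $x$ minimizes $\varphi$, put $H(\varphi,x)=\{0\}$. Otherwise put
$$H(\varphi,x)=\{h\in\mathcal A\mid h(x)=0,\ \text{and } h(y)<0\text{ whenever }\varphi(y)<\varphi(x)\}.$$
This is a variant of the quasi-subdifferential of Greenberg and Pierskalla [11]. It is nonempty, because strict sublevel sets are open and convex.

**Lemma 3.1.** *For $h\in H(\varphi,x)$ and $y\in D$ we have*
$$h(y)\ge0\Rightarrow\varphi(y)\ge\varphi(x),\qquad h(y)>0\Rightarrow\varphi(y)>\varphi(x).$$

*Proof.* The first implication holds by definition. For the second, we may assume that $\varphi(z)<\varphi(x)$ for some $z$. If $\varphi(y)\le\varphi(x)$, then $\varphi<\varphi(x)$ on $[z,y[$. So $h<0$ there, and $h(y)\le0$. □

**Lemma 3.2.** *Let $Y\subseteq X$ be a finite-dimensional subspace such that $\vec h|_Y\ne0$ for all $h\in H(\varphi,x)$. Then*
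$$T=\{w\in Y\mid\varphi(x+tw)<\varphi(x)\text{ for all small }t>0\}$$
*is a nonempty open convex cone in $Y$. Its polar cone $T^\circ=\{\eta\in Y^*\mid\eta\le0\text{ on }T\}$ equals $\{0\}\cup\{\vec h|_Y\mid h\in H(\varphi,x)\}$.*

*Proof.* The hypothesis implies that the open convex set $G=\{\varphi<\varphi(x)\}$ is nonempty. By explicit quasiconvexity, $w\in T$ as soon as $x+tw\in G$ for one $t>0$. Hence $T$ is an open convex cone. If it were empty, the Hahn–Banach theorem would give an $h\in H(\varphi,x)$ vanishing on $x+Y$, which is excluded.

Every $\vec h|_Y$ is negative on $T$. Conversely, a nonzero $\eta\in T^\circ$ is negative on the open set $T$, so $x+\ker\eta$ misses $G$. Thus some $h\in H(\varphi,x)$ vanishes on $x+\ker\eta$. Then $\vec h|_Y$ is a positive multiple of $\eta$, and we rescale $h$. □

**3.2. Elementary maps.** Let $V\subseteq X$ be nonempty, open and convex. We call $\pi:V\to\mathbb R^r$ *elementary* in the following two cases:

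• $r=1$, and $\pi$ is continuous, nonconstant and explicitly quasilinear;

• $r\ge2$, and $\pi=(a_1/b,\dots,a_r/b)$, where $a_1,\dots,a_r,b\in\mathcal A$ are linearly independent and $b>0$ on $V$.

**Lemma 3.3.** *An elementary map $\pi$ is open and has convex image. A function $\gamma:\pi(V)\to\mathbb R$ is continuous and explicitly quasiconvex if and only if $\gamma\circ\pi$ is.*

*Proof.* If $r=1$, then through each point passes a line on which $\pi$ is strictly monotone, so $\pi$ is open. If $r\ge2$, the functions $a_l-\pi_l(x)b$ are independent and vanish at $x$. Their linear parts $b(x)\,d\pi_l(x)$ are therefore independent, and $\pi$ is again open. In both cases $\pi$ maps each segment either to a point or homeomorphically onto a segment. The remaining assertions follow. □

**3.3. Vector-valued functions.** From here to the end of Subsection 4.2, $f=(f_1,\dots,f_m):D\to\mathbb R^m$ is **continuous and componentwise explicitly quasiconvex**. We put
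$$\Omega=\operatorname{int}\mathrm{Min}(D|f).$$
A *support system* of $f$ at $x$ is a family $(h_1,\dots,h_m)$ with $h_i\in H(f_i,x)$.

**Lemma 3.4.** *Let $(h_i)$ be any support system at $x\in D$.*

1° *If it has a relation $\lambda>0$ (resp. $\lambda\gneq0$), then $x$ is a strong (resp. weak) minimizer.*

2° *If $x$ is a strong (resp. weak) local maximizer, then it has such a relation.*

*Proof.* 1° If $f(y)\lneq f(x)$, then $(h_i(y))_i\lneq0$ by Lemma 3.1. If $f(y)<f(x)$, then $(h_i(y))_i<0$. Each contradicts the corresponding relation.

2° Otherwise the theorems of Stiemke and Gordan give $d\in X$ with $(\vec h_i(d))_i\gneq0$ (resp. $>0$). By Lemma 3.1, $f(x+td)\gneq f(x)$ (resp. $>f(x)$) for all small $t>0$. □

**Remark 3.5.** Lemma 3.4 recovers [4, Theorems 4.12 and 4.17] in our setting. Conversely, a point of an open set of strong (resp. weak) minimizers is clearly a strong (resp. weak) local maximizer. Hence an open set consists of minimizers if and only if it consists of local maximizers of the same type.

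**Lemma 3.6.** *Let $x\in\Omega$ and let $(h_i)$ be a support system at $x$. Let $E(x)$ be its span and $L(x)\subseteq X$ its common zero set. Then*
$$L(x)\cap\Omega=\{y\in\Omega\mid f(y)=f(x)\}.\tag{3.1}$$
*The sets $L(x)$ and $E(x)$ do not depend on the support system, and they do not change when $x$ moves in $L(x)\cap\Omega$. The* rank *$r(x)=\dim E(x)=\operatorname{codim}L(x)$ is at most $m-1$.*

*Proof.* By Remark 3.5 and Lemma 3.4 there is a relation $\lambda>0$, so $r(x)\le m-1$. If $f(y)=f(x)$, then all $h_i(y)\le0$, and the relation forces $y\in L(x)$. If $y\in L(x)\cap\Omega$, then $f(y)\ge f(x)$, and equality holds because $y$ is a strong minimizer. This proves (3.1). The rest follows because $L(x)$ is the affine hull of the set (3.1), and $E(x)$ consists of the affine functions vanishing on it. □

**Lemma 3.7.** *Let $x^0\in\Omega$, and let $Y\neq\{0\}$ be a finite-dimensional subspace with $(x^0+Y)\cap L(x^0)=\{x^0\}$. Let $S=\{d\in Y\mid|d|=\rho\}$, where $\rho>0$ and $x^0+S\subseteq\Omega$. Then there is an open convex symmetric neighborhood $N$ of $0$ such that for each $d\in S$ some index $i$ satisfies*
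$$\vec h(d+u)<0\quad\text{for all }x\in x^0+N,\ u\in N,\ h\in H(f_i,x).\tag{3.2}$$
*For $x\in x^0+N$, the subspace $L(x)-x$ misses $S+N$ and meets $Y$ only in $0$. The rank is lower semicontinuous on $\Omega$.*

*Proof.* Let $d^0\in S$. By (3.1), $f(x^0+d^0)\ne f(x^0)$. Since $x^0+d^0$ is a strong minimizer, $f_i(x^0+d^0)<f_i(x^0)$ for some $i$. Choose an open convex symmetric neighborhood $N_0$ of $0$ such that $x^0+d^0+3N_0$ and $x^0+N_0$ lie in $\Omega$, and every value of $f_i$ on the first set is smaller than every value on the second.

Cover $S$ by finitely many of the sets $d^0+N_0$, and let $N$ be the intersection of the corresponding $N_0$. For each $d\in S$, some $i$ then satisfies $f_i(x+d+u)<f_i(x)$ for all $x\in x^0+N$ and $u\in N$. This gives (3.2), and hence the assertion about $L(x)-x$. Taking $\dim Y=r(x^0)$ when $r(x^0)>0$ yields $r\ge r(x^0)$ near $x^0$. □

## 4. Rigidity properties of generalized convex functions

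**4.1. Indecomposable families of criteria.**

**Theorem 4.1.** *Let $U\subseteq\Omega$ be nonempty, open and connected. Assume that the rank has a constant value $r\ge1$ on $U$, and that every support system at every point of $U$ is indecomposable.*

1° *If $r\ge2$, there is a subspace $W\subseteq\mathcal A$ of dimension $r+1$ such that*
$$E(x)=\{h\in W\mid h(x)=0\}\quad\text{for all }x\in U.$$

2° *On every nonempty open convex $V\subseteq U$ we have $f=g\circ\pi$, where $\pi:V\to\mathbb R^r$ is elementary and $g$ is continuous, componentwise explicitly quasiconvex and totally conflicting. For $r\ge2$, the numerators and the denominator of $\pi$ form a basis of $W$.*

3° *If $f$ is componentwise convex, then the affine subspaces $L(x)$, $x\in U$, are parallel, and $\pi$ can be chosen linear.*

*Proof.* *Step 1: the level sets as graphs.* Fix a point of $U$ and take it as the origin. Write $X=Y\oplus L_0$, where $L_0=L(0)$ and $\dim Y=r$. Both projections are continuous. Choose $\rho$ and $N$ as in Lemma 3.7, so small that
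$$N+\{y\in Y\mid|y|\le2\rho\}\subseteq U.$$
Choose $\varepsilon\in\,]0,\rho]$ such that $N$ contains the closure of the ball $B=\{y\in Y\mid|y|<\varepsilon\}$.

For $y\in B$, the subspace $L(y)-y$ has codimension $r$ and meets $Y$ only in $0$. Hence $h\mapsto\vec h|_Y$ is an isomorphism from $E(y)$ onto $Y^*$, and
$$L(y)=\{y+v(y)z+z\mid z\in L_0\}$$
for a linear map $v(y):L_0\to Y$, with $v(0)=0$. For $z\in N\cap L_0$ we have $|v(y)z|<\rho$, since otherwise a multiple of $v(y)z+z$ would lie in $S+N$. In particular, $v(y)$ is continuous.

Fix $z\in N\cap L_0$ and put $p(y)=v(y)z$. By (3.1),
$$f\big(y+s(p(y)+z)\big)=f(y)\quad\text{for }y\in B,\ |s|\le1.\tag{4.1}$$

Let $y,y'\in B$ satisfy $f_i(y')\le f_i(y)$, and let $h\in H(f_i,y)$. By (4.1) and Lemma 3.1, $h\le0$ at the two points $y'\pm(p(y')+z)$. Also, $h=0$ at the points $y\pm(p(y)+z)$ of $L(y)$. Subtracting, we obtain the key inequality
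$$\big|\vec h\big(p(y')-p(y)\big)\big|\le-\vec h(y'-y).\tag{4.2}$$

*Step 2: $p$ is Lipschitz.* Let $y,y'\in B$, put $w=y'-y$ and $e=p(y')-p(y)$, and assume $e\ne0$. Let $i$ be the index given by Lemma 3.7 for $d=\rho e/|e|$. Let $x$ be that one of $y,y'$ at which $f_i$ is larger (either one in case of equality), and take $h\in H(f_i,x)$. Then $|\vec h(e)|\le|\vec h(w)|$ by (4.2). Using (3.2) with $u=\pm\varepsilon w/|w|$, we get
$$\frac{\varepsilon\,|\vec h(e)|}{|w|}\le\frac{\varepsilon\,|\vec h(w)|}{|w|}<|\vec h(d)|=\frac{\rho\,|\vec h(e)|}{|e|}.$$
Therefore $|e|<(\rho/\varepsilon)|w|$.

*Step 3: the derivative of $p$ is scalar.* Suppose that $p$ has a derivative $M:Y\to Y$ at $y\in B$. An indecomposable family of positive rank contains no zero vector. Hence every $h\in H(f_i,y)$ is a nonzero element of $E(y)$, and so $\vec h|_Y\ne0$. Thus Lemma 3.2 applies to each $f_i$ at $y$. Let $T_i$ be the resulting cone.

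Let $w\in T_i$ and $\eta\in T_i^\circ$. Apply (4.2) with $y'=y+tw$, divide by $t$, and let $t\downarrow0$. This gives $\eta(w\pm Mw)\le0$, that is,
$$\eta\pm\eta\circ M\in T_i^\circ\quad\text{for all }\eta\in T_i^\circ.$$
The cone $T_i^\circ$ is nonzero, closed, convex and pointed, so it has an extreme ray. Let $\eta_i$ generate such a ray. Since $\eta_i$ is the midpoint of $\eta_i+\eta_i\circ M$ and $\eta_i-\eta_i\circ M$, both lie on this ray. Hence
$$\eta_i\circ M=\mu_i\eta_i\quad\text{for some }\mu_i\in\mathbb R.$$

By Lemma 3.2, $(\eta_1,\dots,\eta_m)$ is the image of a support system under the isomorphism $E(y)\to Y^*$. It is therefore indecomposable and spans $Y^*$. Eigenspaces of distinct eigenvalues are independent, so all $\mu_i$ are equal. Thus $M=\mu\,\mathrm{Id}$.

*Step 4: proof of* 1°. Let $r\ge2$. By Lemma 2.3, $v(y)z=c(z)y$ for all $y\in B$ and $z\in N\cap L_0$. Since each $v(y)$ is linear and continuous, $c$ extends to a continuous linear form on $L_0$, and
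$$L(y)=\{(1+c(z))y+z\mid z\in L_0\}\quad\text{for }y\in B.$$
Let $W\subseteq\mathcal A$ be spanned by the $r$ coordinates of the projection onto $Y$ and by the function $y'+z\mapsto1+c(z)$, where $y'\in Y$ and $z\in L_0$. Then $\dim W=r+1$, and $E(y)\subseteq W$ for $y\in B$.

A point $x=y'+z$ close to $0$ lies on $L(y)$ for $y=y'/(1+c(z))\in B$. Hence $E(x)\subseteq W$ for all $x$ near $0$. On any nonempty open set, $E(x)$ takes at least two values, because $L(x)$ has empty interior. Two distinct $r$-dimensional subspaces of $W$ span $W$. So the spaces $W$ obtained on overlapping neighborhoods coincide, and by connectedness one space $W$ serves for all of $U$.

No $x\in U$ is a common zero of $W$. Otherwise $x\in L(x')$ for all $x'\in U$, and $f$ would be constant on $U$, contrary to $r\ge1$. Comparing dimensions gives 1°.

*Step 5: proof of* 2°. It suffices to find an elementary map $\pi$ with the same level sets as $f$ on $V$. Indeed, then $f=g\circ\pi$ with $g$ injective. Lemma 3.3 applies to the components of $g$, and $g$ is totally conflicting because $V\subseteq\mathrm{Min}(D|f)$.

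If $r\ge2$, Lemma 2.2 gives a basis $a_1,\dots,a_r,b$ of $W$ with $b>0$ on $V$. Put $\pi=(a_1/b,\dots,a_r/b)$. The functions $a_l-\pi_l(x)b$ form a basis of $E(x)$, and (3.1) gives the claim.

Let $r=1$ and $x,x'\in V$. If $f(x)=f(x')$, then $f$ is constant on $[x,x']$ by (3.1). Otherwise the line through $x$ and $x'$ is not contained in $L(x'')$ for any $x''\in[x,x']$. By Lemma 3.2, the restriction of $f_i$ to this line has no local minimizer in $[x,x']$. A continuous quasiconvex function that takes the same value at two points of a line has a local minimizer strictly between them. Hence each $f_i$ is strictly monotone on $[x,x']$, and we can take $\pi=f_1$.

*Step 6: proof of* 3°. Return to the setting of Step 3, with any $r\ge1$. Let $\varphi$ be the restriction of the convex function $f_1$ to $D\cap(Y+\mathbb Rz)$. It is locally Lipschitz, and it is constant on the open segment formed by the points $x_s=y+s(p(y)+z)$, $|s|<1$. A subgradient at one $x_s$ vanishes in the direction of this segment, so it is a subgradient at every $x_s$. Thus the directional derivative $\varphi'(x_s;\cdot)$ does not depend on $s$.

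Take $w\in T_1$, so that $\varphi'(y;w)<0$. Differentiating (4.1) with respect to $y$ in the direction $w$ gives, for small $s$,
$$\varphi'(y;w)=\varphi'\big(x_s;(1+s\mu)w\big)=(1+s\mu)\,\varphi'(y;w).$$
Hence $\mu=0$. So $p=0$, and $L(x)=x+L_0$ for $x$ near $0$. By connectedness this holds throughout $U$. Any linear map onto $\mathbb R^r$ with kernel $L_0$ can serve as $\pi$. □

**Remark 4.2.** Let $m\ge2$. The set $\{x\in\Omega\mid r(x)=m-1\}$ is open, and every support system at one of its points is a positive circuit. Thus Theorem 4.1 applies to each of its connected components without further hypotheses.

**4.2. Strong and weak optimality in general.** Let $V\subseteq D$ be nonempty, open and convex. We say that $f$ has a *normal form* on $V$ if $\{1,\dots,m\}$ is a disjoint union $I_0\cup I_1\cup\dots\cup I_s$, with $s\ge0$ and $I_0$ possibly empty, such that:

a) $f_i$ is constant on $V$ for $i\in I_0$;

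b) for $j\ge1$ we have $f_{I_j}=g_j\circ\pi_j$ on $V$, where $\pi_j:V\to\mathbb R^{r_j}$ is elementary, $r_j\le|I_j|-1$, and $g_j$ is continuous, componentwise explicitly quasiconvex and totally conflicting;

c) the map $\pi=(\pi_1,\dots,\pi_s):V\to\mathbb R^{r_1+\dots+r_s}$ is open.

The following is our main result.

**Theorem 4.3.** *Let $f:D\to\mathbb R^m$ be continuous and componentwise explicitly quasiconvex. There is a set $Z$, closed and nowhere dense in $D$, such that for every nonempty open convex $V\subseteq D\setminus Z$ the following are equivalent:*

1° *Every point of $V$ is a strong local maximizer of $f$.*

2° *$V\subseteq\mathrm{Min}(D|f)$.*

3° *$f$ has a normal form on $V$.*

*If $f$ is componentwise convex, then all $\pi_j$ in* 3° *can be chosen linear.*

*Proof.* The rank is bounded, integer-valued and lower semicontinuous, so it is locally constant on a dense open subset $\Omega_0$ of $\Omega$. Taking closures and boundaries in $D$, put
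$$Z=\operatorname{cl}(\Omega\setminus\Omega_0)\ \cup\ \bigcup_{I\ne\emptyset}\operatorname{bd}\mathrm{WMin}(D|f_I).$$
This set is closed and nowhere dense.

The equivalence of 1° and 2° is Remark 3.5. If 3° holds and $x,y\in V$ satisfy $f(x)\le f(y)$, then $\pi_j(x)=\pi_j(y)$ for all $j$. So $f(x)=f(y)$, which proves 1°.

Assume 2°. Since $V$ is connected and misses $Z$, each $\mathrm{WMin}(D|f_I)$ either contains $V$ or misses it. Let $\mathcal K$ be the family of inclusion-minimal nonempty sets $K$ with $V\subseteq\mathrm{WMin}(D|f_K)$. By Remark 3.5 and Lemmas 3.4 and 2.1,
$$\text{for }K\in\mathcal K,\text{ every support system of }f_K\text{ at a point of }V\text{ is a positive circuit.}\tag{4.3}$$

Fix $x\in V$ and a support system $(h_i)$ of $f$ at $x$. Let $R\subseteq\mathbb R^m$ be its space of relations. For $K\in\mathcal K$, let $\lambda^K\in R$ be a nonnegative relation with support $K$.

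By Lemma 3.4, the support of any nonzero nonnegative $\lambda\in R$ contains some $K\in\mathcal K$. Subtracting a suitable multiple of $\lambda^K$ keeps $\lambda$ nonnegative and reduces its support. By induction, $\lambda$ is a combination of the $\lambda^K$. Since $R$ contains a strictly positive vector, it is spanned by its nonnegative elements. Consequently the $\lambda^K$ span $R$, and the members of $\mathcal K$ cover $\{1,\dots,m\}$.

Let $I_0$ be the union of the singletons in $\mathcal K$. For $i\in I_0$, the function $f_i$ equals its minimum on $V$, so a) holds and $h_i=0$. For $i\notin I_0$ we have $h_i\ne0$. By minimality, the other members of $\mathcal K$ miss $I_0$. Join two indices outside $I_0$ if they lie in a common member of $\mathcal K$, and let $I_1,\dots,I_s$ be the connected components of this graph. They do not depend on $x$.

We check the hypotheses of Theorem 4.1 for $f_{I_j}$ on $V$.

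First, the sum of the $\lambda^K$ with $K\subseteq I_j$ is strictly positive on $I_j$. As $x$ is arbitrary, $V\subseteq\mathrm{Min}(D|f_{I_j})$.

Second, for any division of $I_j$ into two nonempty parts, some $K\in\mathcal K$ meets both parts. Positive circuits are indecomposable, so the spans of the two parts have a nonzero common vector. Hence every support system of $f_{I_j}$ on $V$ is indecomposable.

Third, $R$ is spanned by vectors each supported in a single one of the sets $I_0,\dots,I_s$. Therefore $r(x)=\sum_{j\ge1}r_j(x)$, where $r_j(x)\ge1$ is the rank of $f_{I_j}$. The $r_j$ are lower semicontinuous and their sum is constant on $V$. So each is continuous, and hence constant.

Theorem 4.1 and Lemma 3.6 now give b) and the assertion about convex criteria.

For c), let $s\ge1$ and $x\in V$, and let $Y$ be a complement of $L(x)-x$. By Lemma 3.7 and (3.1), $f$ is injective near $x$ in $x+Y$, and therefore so is $\pi$. Since $\dim Y=\sum r_j$, invariance of domain shows that $\pi$ maps every neighborhood of $x$ onto a neighborhood of $\pi(x)$. □

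**Corollary 4.4.** *For $f$ as in Theorem 4.3, the set $\mathrm{WMin}(D|f)$ has an interior point if and only if, on some nonempty open convex $V\subseteq D$, one of the following holds:*

1° *Some criterion is constant.*

2° *For some $K$ with $|K|\ge2$ we have $f_K=g\circ\pi$, where $\pi:V\to\mathbb R^{|K|-1}$ is elementary and $g$ is totally conflicting.*

*Proof.* If there is an interior point, choose a nonempty open convex $V\subseteq\mathrm{WMin}(D|f)\setminus Z$. The family $\mathcal K$ defined above is nonempty, and (4.3) holds with the same proof. Take $K\in\mathcal K$. If $|K|=1$ we get 1°. Otherwise Lemma 3.4 and Theorem 4.1 give 2°. Conversely, in both cases every point of $V$ is a weak local maximizer of $f$, and Remark 3.5 applies. □

**4.3. General ordering cones.** Let $C\ne\{0\}$ be a closed convex pointed cone in $\mathbb R^m$. Write $C=\{u\mid\ell(u)\ge0\ \forall\,\ell\in\Lambda\}$, where the set $\Lambda$ of linear forms may be infinite. A point $x$ is *$C$-efficient* for $f$ if $f(x)-f(y)\notin C\setminus\{0\}$ for all $y\in D$. The next theorem covers, in particular, all continuous $C$-convex functions.

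**Theorem 4.5.** *Let $f:D\to\mathbb R^m$ be continuous, with $\ell\circ f$ explicitly quasiconvex for every $\ell\in\Lambda$. Then every nonempty open set $U$ of $C$-efficient points contains a nonempty open convex set on which*
$$f=g\circ(\pi_1,\dots,\pi_s).$$
*Here the $\pi_j$ are elementary, $(\pi_1,\dots,\pi_s)$ is an open map into $\mathbb R^r$ with $r\le m-1$, and $g$ is continuous and injective. If all $\ell\circ f$ are convex, then the $\pi_j$ can be chosen linear.*

*Proof.* For $x\in U$ and $\ell\in\Lambda$ fix $h_{\ell,x}\in H(\ell\circ f,x)$. Let $F(x)$ be the span of the linear parts $\vec h_{\ell,x}$, $\ell\in\Lambda$. Fix $x\in U$, and let $Y$ be a finite-dimensional subspace whose points are separated by $F(x)$. Such a $Y$ exists in every finite dimension not exceeding $\dim F(x)$.

Let $0\ne d\in Y$ with $x\pm d\in U$. We claim that $\ell(f(x+d))<\ell(f(x))$ for some $\ell\in\Lambda$. Otherwise $f(x+d)=f(x)$ by efficiency, so all $\vec h_{\ell,x}(d)\le0$. Lemma 3.1 then gives $f(x-d)-f(x)\in C$, so $f(x-d)=f(x)$ and all $\vec h_{\ell,x}(d)\ge0$. This contradicts the choice of $Y$.

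The covering argument in the proof of Lemma 3.7 now yields a finite set $J\subseteq\Lambda$ and an open neighborhood $V\subseteq U$ of $x$ such that
$$\text{for all }x'\in V\text{ and }0\ne d\in Y,\text{ some }\ell\in J\text{ has }\vec h_{\ell,x'}(d)<0.\tag{4.4}$$
By (4.4) for $-d$ and Lemma 3.1, $f$ is injective on $V\cap(x+Y)$. Take $0\ne c\in C$. By efficiency, $f$ remains injective there after composition with $\mathbb R^m\to\mathbb R^m/\mathbb Rc$. Hence $\dim Y\le m-1$, and so $\dim F\le m-1$ throughout $U$.

Now choose $x$ so that $r=\dim F(x)$ is maximal, and take $\dim Y=r$. Since $C$ is pointed, we may enlarge $J$ so that it spans $(\mathbb R^m)^*$. For $x'\in V$, the restriction map $F(x')\to Y^*$ is onto by (4.4), and hence bijective. By (4.4) and Stiemke's theorem, the forms $\vec h_{\ell,x'}|_Y$, $\ell\in J$, have a strictly positive relation. It is then a relation among the $h_{\ell,x'}$ as well.

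By Lemma 3.4, $V$ consists of strong minimizers of $(\ell\circ f)_{\ell\in J}$, and this function has rank $r$ on $V$. It is the composition of $f$ with an injective linear map. Applying Theorem 4.3 to it completes the proof. □

**4.4. The role of the hypotheses.** By Lemma 3.3, any elementary maps $\pi_j$ and any functions $g_j$ as in b) produce a problem in which all points are strong minimizers. Such $g_j$ are abundant. By Lemma 3.1, explicitly quasiconvex $C^1$ criteria on an open convex subset of $\mathbb R^r$ are totally conflicting near any point where their gradients positively span $\mathbb R^r$. The following examples address the restrictions in Theorem 4.3.

**Example 4.6.** *Rank one is a true exception.* On $D=\{x\in\mathbb R^2\mid x_2<0\}$, let $\varphi(x)$ be the positive root $t$ of $t^2-2x_1t+x_2=0$. It is explicitly quasilinear, and all points are strong minimizers of $(\varphi,-\varphi)$. The level lines are tangent to a parabola, so no three of them are concurrent or parallel. Thus on no open set is $\varphi$ a function of one linear fractional function.

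**Example 4.7.** *One maximizer is not enough.* Let $m\ge2$, and let $a_1,\dots,a_m$ be a positive circuit in $\mathbb R^{m-1}$. On $\mathbb R^{m-1}\times\,]0,\infty[$ consider the convex functions
$$f_i(y,z)=\langle a_i,y\rangle+|y|^2/z.$$
Since $\min_i\langle a_i,y\rangle\le-\delta|y|$ for some $\delta>0$, each $(0,z)$ is a strong local maximizer. However, $f$ is injective on $\{y\ne0\}$. So on no open set does it factor through a continuous map into $\mathbb R^{m-1}$.

**Example 4.8.** *The exceptional set is needed.* Put $y_\pm=\max\{\pm y,0\}$. On $D=\,]-\frac12,\frac12[\,\times\,]-1,1[^2$, with coordinates $(y,z,u)$, consider the convex $C^1$ functions
$$f_1=y,\qquad f_2=-y+\frac{y_+^2}{2+z}+\frac{y_-^2}{2+u},\qquad f_3=-y+\frac{y_+^2}{2-z}+\frac{y_-^2}{2-u}.$$
Their gradients have a strictly positive relation everywhere, so $\Omega=D$. The level sets are segments parallel to the $u$-axis for $y>0$ and to the $z$-axis for $y<0$, while $\{y=0\}$ is a single level set. A normal form would consist of one group, and the level sets of an elementary map all have the same dimension. So there is no normal form near any point with $y=0$.

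**Example 4.9.** *Continuity is needed.* Enumerate the rationals as $q_1,q_2,\dots$, and let $\sigma:\mathbb R\to\,]0,1[$ be strictly increasing. The function
$$\varphi(y,z)=\sum_{q_k<y}2^{-k}+\sigma(z)\sum_{q_k=y}2^{-k}$$
is explicitly quasilinear on $\mathbb R^2$, and all points are strong minimizers of $(\varphi,-\varphi)$. Its level sets are points when $y$ is rational and lines when $y$ is irrational. So there is no normal form on any open set.

## 5. Applications

In this section $D\subseteq\mathbb R^n$ is open and convex. For analytic criteria, the hypothesis of Corollary 4.4 can be weakened, and the reduction becomes global.

**Theorem 5.1.** *Let $f_1,\dots,f_m$ be nonconstant, real-analytic and explicitly quasiconvex on $D$. If $\mathrm{WMin}(D|f)$ has positive Lebesgue measure, then it has an interior point, and for some index set $K$ one of the following holds:*

1° *$|K|=2$, and through every point of $D$ passes a hyperplane on whose intersection with $D$ the function $f_K$ is constant.*

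2° *$|K|\ge3$, and $f_K=g\circ\pi$ on the whole of $D$, where $\pi:D\to\mathbb R^{|K|-1}$ is linear fractional with a common denominator.*

*Proof.* Outside a null set, all gradients $\nabla f_i(x)$ are nonzero. At such a point, $H(f_i,x)$ consists of the positive multiples of $\langle\nabla f_i(x),\cdot-x\rangle$, because its elements decrease along every direction $d$ with $\langle\nabla f_i(x),d\rangle<0$. If $x$ is also a weak minimizer, then by Gordan's theorem and Lemma 2.1 some of the gradients form a positive circuit.

One index set $K$ occurs in this way on a set of positive measure. By analyticity, the gradients indexed by $K$ are linearly dependent everywhere in $D$. They therefore remain a positive circuit on a ball $V$ around a point where they form one. By Lemma 3.4,
$$V\subseteq\mathrm{Min}(D|f_K)\subseteq\mathrm{WMin}(D|f),$$
and Theorem 4.1 applies to $f_K$ on $V$ with $r=|K|-1$.

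Let $|K|=2$. For $i,j\in K$, $x\in V$ and any skew-symmetric matrix $A$, the function $t\mapsto f_j(x+tA\nabla f_i(x))$ is constant near $0$, by (3.1). Its derivatives at $0$ are analytic in $x$, so they vanish for all $x\in D$. Hence $f_K$ is constant on $D\cap(x+\nabla f_i(x)^\perp)$ whenever $\nabla f_i(x)\ne0$. At the remaining points we take limits of these hyperplanes.

Let $|K|\ge3$. For $x\in V$, analyticity makes $f_K$ constant on $L(x)\cap D$. A common zero of $W$ in $D$ would lie on all these subspaces and make $f_K$ constant on $V$. So there is none, and Lemma 2.2 provides a basis of $W$ that defines an elementary map $\pi$ on $D$. For $i\in K$, the identity $df_i\wedge d\pi_1\wedge\dots\wedge d\pi_r=0$ holds on $V$, and hence on $D$. Thus $f_i$ is constant on the level sets of the submersion $\pi$, which are convex. □

Now let $f_i=a_i/b_i$, where $a_i,b_i$ are affine and $b_i>0$ on $D$. By [4, Theorem 5.1], the weak minimizers and the weak maximizers in the open set $D$ coincide. In Example 4.7 the weak minimizers form a half-line, whatever the dimension. This cannot happen for linear fractional criteria.

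For a nonempty index set $K$, let $P_K$ be the set of weak minimizers of $f_K$ that are not weak minimizers of any proper subfamily of $f_K$. Thus $\mathrm{WMin}(D|f)=\bigcup_KP_K$. Put
$$w_K=\dim\operatorname{span}\{a_i,b_i\mid i\in K\}.$$

**Theorem 5.2.** *For linear fractional criteria on an open convex set $D\subseteq\mathbb R^n$, each nonempty $P_K$ is an analytic submanifold of codimension*
$$w_K-|K|\le\min\{|K|-1,\ n+1-|K|\}\le n/2.$$
*Hence $\mathrm{WMin}(D|f)$ has dimension at least $\lceil n/2\rceil$ at each of its points. This bound is attained for every $n\ge2$.*

*Proof.* The functions $a_i-f_i(x)b_i$ form a support system at $x$ and have the same signs as $f_i-f_i(x)$. By Gordan's theorem and Lemma 2.1, $x\in P_K$ if and only if those indexed by $K$ form a positive circuit.

Let $x^0\in P_K$ and $k=|K|-1$. All indices below run over $K$. After increasing affine changes of the $f_i$, we may assume that $a_i(x^0)=0$ and $\sum a_i=0$. The span $E$ of the $a_i$ has dimension $k$. Hence
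$$Q=\Big\{\nu\in\mathbb R^K\ \Big|\ \sum\nu_ib_i\in E\Big\}$$
has dimension $(k+1)-(w_K-k)=2k+1-w_K$.

For $\nu\in Q$ there is a unique $\mu(\nu)$ with $\sum\mu_ia_i=\sum\nu_ib_i$ and $\sum\mu_i=k+1$. The map $\mu$ is affine and $\mu(0)=(1,\dots,1)$. For small $\nu$, put $\tau_i(\nu)=\nu_i/\mu_i(\nu)$, so that
$$\sum\mu_i(\nu)\big(a_i-\tau_i(\nu)b_i\big)=0.\tag{5.1}$$

For $x$ near $x^0$, any $k$ of the functions $a_i-f_i(x)b_i$ are independent. If $f_K(x)=\tau(\nu)$ with $\nu$ small, then $x\in P_K$ by (5.1). Conversely, if $x\in P_K$, the normalized relation $\mu$ at $x$ is close to $(1,\dots,1)$. Then $\nu_i=\mu_if_i(x)$ defines a small $\nu\in Q$ with $f_K(x)=\tau(\nu)$.

Fix $i_0\in K$. By (5.1), the equation $f_{i_0}(x)=\tau_{i_0}(\nu)$ follows from the other $k$ equations. The map $(f_i)_{i\ne i_0}$ is a submersion at $x^0$. The map $(\tau_i)_{i\ne i_0}$ is an immersion at $0$, because its derivative is $\nu\mapsto(\nu_i)_{i\ne i_0}$ and $\sum\nu_ib_i(x^0)=0$ on $Q$. Hence $P_K$ is, near $x^0$, an analytic submanifold of codimension
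$$k-\dim Q=w_K-|K|.$$
The inequalities follow from $\dim Q\ge0$ and $w_K\le n+1$.

For sharpness, put $k=\lfloor n/2\rfloor$. On $]-1,1[^n$ take $f_i=x_i/(1+x_{k+i})$ for $i\le k$, and $f_{k+1}=-x_1-\dots-x_k$. The support system above has a nonzero nonnegative relation exactly when $x_1=\dots=x_k=0$. □

**Remark 5.3.** In [4, Example 5.3] we have $n=|K|=2$ and $w_K=3$. This accounts for the segment of interior solutions found there.

## 6. Conclusions

For continuous explicitly quasiconvex criteria with an open set of Pareto optima, the scalar conclusion of local constancy is replaced, off a closed nowhere dense set, by a local factorization through quasilinear functions and linear fractional maps. For convex criteria the factors are linear. Apart from the freedom of a single quasilinear function, such open Pareto sets therefore come from reduced problems with fewer variables than criteria.

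Two questions are not settled here. The first is how different normal forms can be joined along the exceptional set, as they are in Example 4.8. The second is what survives for nonanalytic criteria when the Pareto set has positive measure but empty interior.
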